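# FINITE DUALITY IN VECTOR LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Exact Computation of the Efficient Frontier for a Fixed Number of Objectives

A vector linear fractional program on a polytope, with positive denominators, has its optimal values generated by finitely many feasible points. The same holds for its $T_1$-dual. Let $s$ and $d$ be the least numbers of points needed. For rational data and a fixed number of objectives we compute the whole efficient frontier exactly, in time polynomial in the input length, $s$ and $d$. If the denominators span a space of dimension at most two, then $d$ is polynomially bounded in $s$, so the algorithm is output-polynomial. For three general ratios either number can be bounded while the other is exponential. Unless $\mathrm P=\mathrm{NP}$, neither generating set can then be found in time polynomial in the input length and its own least size.

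### 1. FINITE $T_1$-DUALITY

Let $X=\{x\in R^n\mid Ax\le b\}$ be nonempty and bounded. Let $N,D:R^n\to R^q$, $q\ge2$, be affine, with $D>0$ on $X$. Inequalities, products $yv$ and quotients $u/v$ of vectors are taken componentwise. Put $F=N/D$ and consider the program

$$\text{find}\quad \operatorname{Sup}^w U,\qquad U=F(X)-R^q_+ .\tag{1.1}$$

The set $U$ is closed. Its weak supremum is its boundary $\partial U$, which consists of those $y\in U$ for which no $y'\in U$ satisfies $y'>y$. The maximal points of $U$ form the *efficient frontier*.

The number $q$ is fixed throughout. Constants in $O(\cdot)$ and degrees of polynomials may depend on it. In computational statements the data are rational, and $L$ is their binary length.

For $\ell=(w,c)\in R^q\times R^q$ write $\ell(u,v)=\langle w,u\rangle-\langle c,v\rangle$. Denote

$$K=\{\lambda(N(x),D(x))\mid x\in X,\ \lambda\ge0\},\qquad K^*=\{\ell=(w,c)\mid w\ge0,\ \ell\le0\text{ on }K\}.$$

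The members of $K^*$ are, in homogeneous form, the inequalities from which Tran Quoc Chien builds the $T_1$-dual [1, (8.21)–(8.23)]. One with $w>0$ proves that no attainable vector exceeds $c/w$. The dual thus minimizes the ratios $c/w$ over $K^*$; compare [2] for the max–min problem.

For nonempty finite sets $S\subset K\setminus\{0\}$ and $T\subset K^*$ put

$$U(S)=\{y\mid u\ge yv\text{ for some }(u,v)\in\operatorname{conv}S\},$$

$$U^*(T)=\{y\mid \text{there is }v>0\text{ with }\ell(yv,v)\le0\text{ for all }\ell\in T\}.$$

If $S$ comes from the points $x^1,\dots,x^p\in X$, then $U(S)=F(\operatorname{conv}\{x^1,\dots,x^p\})-R^q_+$. By Farkas' lemma, $y\notin U^*(T)$ exactly when some $(w,c)\in\operatorname{cone}T$ satisfies $wy\ge c$ and $wy\ne c$. So $U(S)$ is what the combinations of $S$ attain, and $U^*(T)$ is what the combinations of $T$ fail to exclude.

We call $S$ a *primal generating set* if $U(S)=U$, and $T$ a *dual generating set* if $U^*(T)=U$. These notions follow the finitely generated solutions of linear vector optimization [3].

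**Lemma 1.1.**

(i) $y\notin U(S)$ if and only if some $w\ge0$ satisfies $\langle w,u-yv\rangle<0$ for all $(u,v)\in S$.

(ii) If $y\in\partial U$, then $(w,wy)\in K^*$ for some $w\ge0$, $w\neq0$.

Proof. For (i), strictly separate the polytope $\operatorname{conv}\{u-yv\mid(u,v)\in S\}$ from $R^q_+$. For (ii), separate the convex set $\{N(x)-yD(x)\mid x\in X\}$ from $\operatorname{int}R^q_+$. □

**Theorem 1.1.** (Finite $T_1$-Duality Principle.)

We always have $U(S)\subset U\subset U^*(T)$, and generating sets of both kinds exist. Denote their least cardinalities by $s$ and $d$.

For rational data one can compute in polynomial time an integer $M$ such that there are primal and dual generating sets in $Z^{2q}\cap[-M,M]^{2q}$ with at most $2qs$ and $2qd$ elements respectively.

Proof. The first inclusion is clear. If $y\le F(x)$, then $v=D(x)$ shows that $y\in U^*(T)$.

The images of the vertices of $X$ generate the cone $K$ and form a primal generating set. Hence $K^*$ is polyhedral. By the bipolar theorem, a vector $(yv,v)$ on which all generators of $K^*$ are nonpositive lies in $K-(R^q_+\times\{0\})$. If $v>0$, this gives $y\in U$. So the generators of $K^*$ form a dual generating set.

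By Cramer's rule, both cones have integer generators whose length is bounded by a fixed polynomial in $L$; see [4, Chapter 10]. This defines $M$. By Carathéodory's theorem, each member of a smallest generating set is a nonnegative combination of at most $2q$ of these generators. Replacing it by them can only enlarge $U(S)$, respectively diminish $U^*(T)$. □

**Remark 1.** Both cones are projections of polyhedra which can be written down in polynomial time. For $K$ use the system $Ax\le\lambda b$, $\lambda\ge0$. For $K^*$ use linear programming duality.

### 2. INTRODUCTION TO THE COMPUTATION OF EFFICIENT FRONTIERS

For linear objectives $U$ is a polyhedron and $s$ is the number of its vertices. Benson's algorithm [5] and geometric duality [6] give finite methods for finding it. Bökler and Mutzel [7] proved that, for fixed $q$, the dual variant of Benson's algorithm can be run in time polynomial in $L$ and $s$. We call such a bound *output-polynomial*.

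Section 7 of [1] points out the obstacle in the fractional case: the usual transformation to a concave program cannot in general serve several ratios at once. Indeed, $U$ may be nonconvex and have a curved boundary. Choo and Atkins [8] gave a parametric method for two ratios. Kornbluth and Steuer [9] gave a simplex-type method which finds the weakly efficient vertices of an augmented feasible region. Approximate frontiers can be computed in much greater generality [10], [11]. To our knowledge, no output-sensitive bound was known for the exact frontier of three or more general ratios.

We prove three results for program (1.1).

- The primal and the dual can be solved together in time polynomial in $L$, $s$ and $d$ (Section 3).
- If the denominators have rank at most two, then $d$ is polynomial in $s$ (Section 4). This extends the result for linear objectives, whose rank is one.
- With three general ratios neither $s$ nor $d$ bounds the other, and neither side can be solved in time polynomial in $L$ and its own size unless $\mathrm P=\mathrm{NP}$ (Section 5).

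Several ideas are borrowed. The reweighting in Section 3 is that of Clarkson [12] and of Brönnimann and Goodrich [13]. Our ground sets are exponentially large, so we split one search into polynomially many copies, as in the composition theorem of Ben-David, Bshouty and Kushilevitz [14]. The contrast between joint and separate generation has an analogue for monotone Boolean functions [15]. The Appendix is a variant of the hardness theorem of Pardalos and Vavasis [16], proved by means of the sawtooth expansion of the square used in [17].

### 3. A PRIMAL–DUAL ALGORITHM

We need three published results. A *half-space* may be open or closed, and is rational whenever it is an input.

**(A)** Mixed-integer linear programs with a fixed number of integer variables and any number of continuous variables are solvable in polynomial time (Lenstra [18]).

**(B)** Let finitely many rational points in a fixed dimension carry positive rational weights of total $W$, and let $r\ge2$. One can select $O(r\log r)$ of them so that every half-space missing the selected points contains weight at most $W/r$. The selection is deterministic and takes time polynomial in $r$ and the input length (Matoušek [19]; see also [13]).

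**(C)** For a fixed number of real variables, cylindrical algebraic decomposition takes polynomial time. It decides sentences, eliminates quantifiers, and finds a rational point in any set with nonempty interior defined by a given formula (Collins [20]). Polynomials are always encoded by their full lists of coefficients.

Put $m=2q$. Let $V\neq\emptyset$ be the set of integer points in a polytope in $[-M,M]^m$ which is given as a projection of a rational polyhedron. A *class* is a nonempty intersection of $V$ with finitely many given half-spaces. On integer points a strict rational inequality can be rewritten as a non-strict one. So (A) allows us to optimize linear functions over a class.

**Lemma 3.1.** For every class $C$ one can compute in polynomial time a point $g(C)$, the mean of at most $m+1$ points of $C$, with the following property. If $C_0\supset C_1\supset\dots\supset C_j$ are classes and each $C_{i+1}$ lies in a half-space missing $g(C_i)$, then $j\le h$. Here $h=O(\log 2M)$ is a computable positive integer.

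Proof. We construct a large simplex as in [18]. Start with one point of $C$. Repeatedly maximize and minimize a basis of the affine functions vanishing on the points already chosen. This gives affinely independent points $z_0,\dots,z_r\in C$ spanning the affine hull of $C$.

If the $i$-th barycentric coordinate of some $z\in C$ exceeds $2$ in absolute value, replace $z_i$ by $z$. This more than doubles the $r$-dimensional volume of $\Delta=\operatorname{conv}\{z_0,\dots,z_r\}$. Every $r$-dimensional polytope with vertices in $V$ has volume in

$$[\,1/r!,\ (2M\sqrt m)^r\,].\tag{3.1}$$

So the replacements stop after $O(\log2M)$ steps. Let $g=g(C)$ be the centroid of the final simplex.

Suppose $r\ge1$. All barycentric coordinates on $C$ lie in $[-2,2]$, so

$$\operatorname{vol}\operatorname{conv}C\le4^r\,r!\operatorname{vol}\Delta .$$

The body $\Delta\cap(2g-\Delta)$ is symmetric about $g$ and contains $g+(\Delta-g)/r$. A half-space missing $g$ misses at least half of this body. It therefore misses at least the fraction $\gamma=1/(2(4m)^m m!)$ of $\operatorname{conv}C$.

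Thus each step of the chain either lowers the dimension or multiplies the volume by at most $1-\gamma$. By (3.1) there are $O(\log2M)$ steps in each positive dimension. In dimension zero no further step is possible. □

Consider now the following exchange. In each round a procedure proposes a nonempty finite set $E\subset\operatorname{conv}V$ and receives a half-space disjoint from $E$.

**Lemma 3.2.** There is a deterministic procedure with the following property. Suppose that some set $V_0\subset V$ of $\kappa$ points, unknown to the procedure, meets every half-space received. Then:

(i) there are $O(\kappa\log2\kappa\,\log2M)$ rounds;

(ii) each proposal has $O(\kappa\log2\kappa)$ points, each the mean of at most $m+1$ points of $V$;

(iii) the total time is polynomial in $\kappa$, $\log M$, and the lengths of the descriptions of $V$ and of the half-spaces.

Proof. The procedure works in phases $p=1,2,4,\dots$. Phase $p$ lasts $4ph\log_2(8p)$ rounds. During a phase $V$ is partitioned into classes, each having a *marker* in $\operatorname{conv}V$ and a positive *weight*. Every phase begins with the single class $V$, with marker $g(V)$ and weight $1$.

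Let $W$ be the current total weight. Place each weight at its marker, and propose the set given by (B) with $r=8p$. On receiving $H$, replace each class $C$, of weight $\omega$, by the nonempty ones among the following two sets.

- The set $C\setminus H$ keeps the marker and has weight $\omega$.
- If the marker lies in $H$, the set $C\cap H$ keeps it and has weight $2\omega$. Otherwise it gets the new marker $g(C\cap H)$ and has weight $\omega/(4p)$.

The markers in $H$ carry weight at most $W/(8p)$. So the total weight increases by at most $2W/(8p)+W/(4p)=W/(2p)$. After $t$ rounds of the phase it is at most $e^{t/(2p)}$.

Suppose $p\ge\kappa$. Some $z\in V_0$ lies in at least $t/p$ of these $t$ half-spaces. Each of them doubles the weight of the class containing $z$, with an additional division by $8p$ when the marker is renewed. The classes at which these markers were computed form a chain as in Lemma 3.1, so there are at most $h$ renewals. Hence

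$$2^{t/p}(8p)^{-h}\le e^{t/(2p)},$$

which gives $t<4ph\log_2(8p)$. A phase with $p\ge\kappa$ is therefore never completed, and $p<2\kappa$ throughout. This proves (i) and (ii).

Finally, $t$ half-spaces divide $R^m$ into $O(t^m)$ nonempty membership classes. So (iii) follows from (A), (B) and Lemma 3.1. □

**Theorem 3.1.** (Joint Generation Theorem.)

Fix $q$. There is a deterministic algorithm which, for every program (1.1) with rational data, computes a primal generating set with $O(s\log2s)$ elements and a dual generating set with $O(d\log2d)$ elements. Its running time is polynomial in $L$, $s$ and $d$. The numbers $s$ and $d$ need not be known.

Proof. Take $M$ from Theorem 1.1. Run two copies of the procedure of Lemma 3.2, on the sets

$$V=\{(u,v)\in K\cap Z^m\cap[-M,M]^m\mid v_1\ge1\},\qquad V^*=K^*\cap Z^m\cap[-M,M]^m .$$

They have the required descriptions by Remark 1. Let $S\subset K\setminus\{0\}$ and $T\subset K^*$ be the current proposals.

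By Lemma 1.1 (i), the set $G=U^*(T)\setminus U(S)$ is defined by a formula in the $3q$ variables $y,v,w$. Use (C) to decide whether it is empty. If it is, stop. Theorem 1.1 then gives $U(S)=U=U^*(T)$.

Otherwise $G$ has interior points, because $U(S)$ is closed and $U^*(T)-R^q_+=U^*(T)$. Find a rational $y\in G$ by (C). Decide whether $y\in U$ by testing the linear system $x\in X$, $N(x)\ge yD(x)$.

*Case 1: $y\in U$.* Find $w$ as in Lemma 1.1 (i) by linear programming. Give the first copy the half-space

$$H=\{(u,v)\mid\langle w,u-yv\rangle\ge0\}.$$

It misses $S$. By the same lemma it meets every primal generating set.

*Case 2: $y\notin U$.* Find by linear programming a vector $v>0$ with $\ell(yv,v)\le0$ for all $\ell\in T$. Give the second copy the half-space

$$H=\{\ell\mid\ell(yv,v)>0\}.$$

It misses $T$. It meets every dual generating set $T_0$, since otherwise $y\in U^*(T_0)=U$.

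The copy which received the half-space makes a new proposal, and the step is repeated.

By Theorem 1.1 the hypothesis of Lemma 3.2 holds with $\kappa\le2qs$ for the first copy and $\kappa\le2qd$ for the second. So the algorithm stops after $O((s\log2s+d\log2d)\log2M)$ steps, with sets of the stated sizes.

Every proposed point has length $O(\log2M)$, whatever the earlier half-spaces were. Hence all the vectors $y,v,w$ have length polynomial in $L,s,d$, and the time bound follows from Lemma 3.2 (iii). □

**Corollary 3.1.** For fixed $q$, quantifier-free formulas for $U$, for $\partial U$ and for the efficient frontier can be computed in time polynomial in $L,s,d$.

Proof. Apply (C) to the description of $U(S)$ in Lemma 1.1 (i). □

Substituting $y=F(x)$ in these formulas describes all weakly efficient and all efficient points of $X$. Points of $X$ representing the members of $S$ are found by linear programming.

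**Remark 2.** The algorithm also has an approximate form. Let $\mathbf 1=(1,\dots,1)$ and let $\varepsilon>0$ be a rational part of the input. Let $s_\varepsilon$ and $d_\varepsilon$ be the least sizes of sets with $U\subset U(S)+\varepsilon\mathbf 1$ and $U^*(T)\subset U+\varepsilon\mathbf 1$.

Search for $y$ with $y-\varepsilon\mathbf 1\notin U(S)$ and $y+\varepsilon\mathbf 1\in U^*(T)$. Build the half-space at $y-\varepsilon\mathbf 1$ if $y\in U$, and at $y+\varepsilon\mathbf 1$ otherwise. The same proof gives sets with $U^*(T)\subset U(S)+2\varepsilon\mathbf 1$, with $s_\varepsilon,d_\varepsilon$ replacing $s,d$ in all bounds.

### 4. PROGRAMS WITH DENOMINATORS OF RANK AT MOST TWO

Put $\Lambda=\operatorname{span}D(X)\subset R^q$. We call $\rho=\dim\Lambda$ the *rank of the denominators*. It equals the dimension of the space spanned by $D_1,\dots,D_q$ as functions on $X$.

**Theorem 4.1.** (Polynomial $T_1$-Duality Theorem.)

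If $\rho\le2$, then

$$d=O\big(s^{\lfloor(q+\rho-1)/2\rfloor}\big),$$

with a constant depending only on $q$.

Proof. Let $S$ be a primal generating set with $s$ elements. Put

$$E=R^q\times\Lambda,\qquad P=\operatorname{cone}S-(R^q_+\times\{0\})\subset E .$$

The cone $P$ is pointed, has at most $s+q$ generators, and has dimension at most $q+\rho$. By the upper bound theorem [21], a polytope of dimension at most $j$ with at most $t$ vertices has $O(t^{\lfloor j/2\rfloor})$ faces, for fixed $j$. So $P$ has $O(s^{\lfloor(q+\rho-1)/2\rfloor})$ faces.

For each $q$-dimensional face $\Phi$ of $P$, let $K^*_\Phi$ consist of the members of $K^*$ which vanish on $\Phi$. Their restrictions to $E$ form a polyhedral cone in a space of dimension $\rho\le2$. Such a cone is generated by at most three vectors. Choose preimages of these vectors in $K^*_\Phi$.

The functionals vanishing on $E$ are the pairs $(0,c)$ with $c\perp\Lambda$. They belong to $K^*$ and are generated as a cone by at most $2q$ vectors. Let $T$ consist of these vectors and of all the chosen preimages. Then $T$ has the required size, and

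$$K^*_\Phi\subset\operatorname{cone}T\quad\text{for every $q$-dimensional face }\Phi.\tag{4.1}$$

Let $y'\notin U$. We have to show that $y'\notin U^*(T)$.

Let $B$ be the set of ratios $u/v$, $v>0$, where $(u,v)$ lies in a face of $P$ of dimension at most $q-1$. Ratios are constant on rays, so $B$ is semialgebraic of dimension at most $q-2$.

Since $U$ is closed, there is an open ball outside $U$ all of whose points are $<y'$. The lines parallel to $\mathbf 1$ through this ball form a family of dimension $q-1$, so one of them misses $B$. Descending along it, we reach a point

$$y\in\partial U\setminus B,\qquad y<y' .$$

As $y\in U(S)$, there is $v>0$ with $(yv,v)\in P$. Take $\ell=(w,wy)\in K^*$ from Lemma 1.1 (ii). It is nonpositive on $P$ and vanishes at $(yv,v)$. Since $y\notin B$, the face $P\cap\ker\ell$ has dimension at least $q$. It therefore contains a $q$-dimensional face, and (4.1) gives $\ell\in\operatorname{cone}T$.

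For every $v'>0$ we have

$$\ell(y'v',v')=\sum_k w_kv'_k(y'_k-y_k)>0 .$$

Hence some member of $T$ is positive at $(y'v',v')$. Thus $y'\notin U^*(T)$. □

Combining this with Theorem 3.1 we obtain

**Corollary 4.1.** For fixed $q$, rational data and $\rho\le2$, both generating sets and the efficient frontier can be computed in time polynomial in $L$ and $s$.

This covers all programs with at most two different denominators. Examples are bicriteria programs, for which $d=O(s)$, and programs with several linear objectives and one ratio.

### 5. PROGRAMS WITH THREE RATIOS

A *test polytope* is a nonempty rational polytope $\Sigma$, given by inequalities, together with rational affine functions $\alpha,\beta$ such that $1/4<\alpha<3/4$ and $0<\beta<1$ on $\Sigma$. We call it *good* if $\beta\ge\alpha^2$ on $\Sigma$. The following lemma is proved in the Appendix.

**Lemma 5.1.**

(i) From a 3-CNF formula one can construct in polynomial time a test polytope which is good if and only if the formula is unsatisfiable.

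(ii) For every $\nu\ge1$ there is a good test polytope $\Sigma_\nu$, with $O(\nu)$ variables and constraints and coefficients of length $O(\nu)$, on which $\beta=\alpha^2$ holds at $2^\nu$ points $\sigma_j$ with distinct values $\alpha_j=\alpha(\sigma_j)$.

**Theorem 5.1.** (Small Primal and Large Dual.)

There is a fixed semialgebraic set $U_0\subset R^3$ with the following property. From each test polytope $\Sigma$ one can construct in polynomial time a program (1.1) with $q=\rho=3$ such that:

(i) $U=U_0$ if and only if $\Sigma$ is good, and then $s\le3$;

(ii) for $\Sigma=\Sigma_\nu$ we have $d\ge2^{\nu-1}$.

Proof. The cone

$$C=\{x\in R^3\mid x_1+x_2\le x_3,\ x_3\le4x_1,\ x_3\le4x_2\}$$

is generated by $(1,3,4)$, $(3,1,4)$ and $(2,2,8)$. Put

$$U_0=\{(x_1/x_2,\ x_2/x_3,\ x_3/x_1)\mid x\in C\setminus\{0\}\}-R^3_+ .$$

Every positive $y\in U_0$ satisfies $y_1y_2y_3\le1$.

The variables of the program are $x\in R^3$, $\lambda\ge0$ and $\tau\in\lambda\Sigma$. The last condition is the homogenized system of $\Sigma$. The other constraints are

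$$x_1+x_2=4,\qquad 4+2\lambda\le x_3\le4\min(x_1,x_2)-2\lambda .$$

They imply $x_1,x_2\ge1$ and $\lambda\le1$. Write $\tau=\lambda\sigma$ with $\sigma\in\Sigma$, and evaluate $\alpha,\beta$ at $\sigma$. The vector

$$e=\frac{\lambda}{10}\,(-\beta,\ 2\alpha-1-\beta,\ 1)$$

is linear in $(\lambda,\tau)$, and $|e_k|\le\lambda/5$. The objective is

$$F=\Big(\frac{x_1+e_1}{x_2},\ \frac{x_2+e_2}{x_3},\ \frac{x_3+e_3}{x_1}\Big).$$

Its components are positive, and their product is $\prod_k(1+e_k/x_k)$. The face $\lambda=0$ is a triangle whose vertices generate $U_0$. Hence $U_0\subset U$, and $s\le3$ if equality holds.

For $0<t<1$ we have the identity

$$-\frac{\beta}{t}+\frac{2\alpha-1-\beta}{1-t}+1=\frac{\alpha^2-\beta-(t-\alpha)^2}{t(1-t)} .\tag{5.1}$$

(i) Let $\Sigma$ be good, and let $y$ be the value of $F$ at a feasible point. Since $x_3\ge4$, identity (5.1) with $t=x_1/4$ gives $\sum_k e_k/x_k\le0$. Therefore $y_1y_2y_3\le1$. Put

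$$x'=\Big(x_1+e_1,\ x_2,\ \frac{x_2x_3}{x_2+e_2}\Big).$$

Then $x'_1/x'_2=y_1$, $x'_2/x'_3=y_2$ and $x'_3/x'_1=1/(y_1y_2)\ge y_3$. Moreover

$$|x'_1-x_1|\le\frac\lambda5,\qquad |x'_3-x_3|\le\frac{4x_2}{x_2-1/5}\cdot\frac\lambda5\le\lambda .$$

Each inequality defining $C$ has slack at least $2\lambda$ at $x$. In passing to $x'$ this slack changes by at most $9\lambda/5$. So $x'\in C$ and $y\in U_0$.

Conversely, suppose $\beta<\alpha^2$ at some $\sigma$. For small $\lambda>0$ the point $x=(4\alpha,\,4-4\alpha,\,4+2\lambda)$, $\tau=\lambda\sigma$ is feasible. By (5.1) the product of its three objective values is

$$1+\frac{\lambda}{40}\cdot\frac{\alpha^2-\beta}{\alpha(1-\alpha)}+O(\lambda^2).$$

This exceeds $1$ for small $\lambda$, so $U\ne U_0$.

(ii) Let $T$ be a dual generating set. Read indices modulo $3$, so that $e_k=u_k-v_{k-1}$ when $(u,v)=(N,D)$. For $\xi\in C\setminus\{0\}$ put

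$$z_\xi=\big((\xi_1,\xi_2,\xi_3),(\xi_2,\xi_3,\xi_1)\big)\in K,\qquad \ell_\xi(u,v)=\sum_k\frac{u_k-v_{k-1}}{\xi_k}.$$

Suppose that all members of $T$ are nonpositive at a vector $z$. For small $\varepsilon>0$ the vector $z_\xi+\varepsilon z$ is positive, and its vector of ratios lies in $U^*(T)=U_0$. The product of these ratios is $1+\varepsilon\ell_\xi(z)+O(\varepsilon^2)$. Hence $\ell_\xi(z)\le0$. By Farkas' lemma, $\ell_\xi\in\operatorname{cone}T$.

Let $z^j\in K$ be the image of the feasible point $x=(2,2,6)$, $\lambda=1$, $\tau=\sigma_j$. Take $\xi^j=(4\alpha_j,\,4-4\alpha_j,\,4)$. The nonzero functional $\ell_{\xi^j}$ vanishes on all the vectors $z_\xi$, and by (5.1) also at $z^j$. All members of $T$ are nonpositive on $K$. So some nonzero member of $T$ also vanishes at $z^j$ and on all the $z_\xi$.

The vectors $z_\xi$ span the subspace $u_k=v_{k-1}$, $k=1,2,3$. This member of $T$ therefore has the form $\sum_kp_k(u_k-v_{k-1})$ with $p\ne0$. Its vanishing at $z^j$ means

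$$-p_1\alpha_j^2-p_2(1-\alpha_j)^2+p_3=0 .$$

For a given $p\ne0$ this holds for at most two indices $j$. Thus $|T|\ge2^{\nu-1}$. □

In particular, for $\rho=3$ there is no bound on $d$ in terms of $s$ and $q$. The rank condition in Theorem 4.1 is therefore best possible.

**Theorem 5.2.** (Small Dual and Large Primal.)

There are a fixed semialgebraic set $U_1\subset R^3$ and a constant $d_1$ with the following property. From each test polytope $\Sigma$ one can construct in polynomial time a program (1.1) with $q=3$ such that:

(i) $U=U_1$ if and only if $\Sigma$ is good, and then $d\le d_1$;

(ii) for $\Sigma=\Sigma_\nu$ we have $s\ge2^{\nu-1}$.

Proof. Let $U_1$ and $d_1$ be the set $U$ and the number $d$ of the fixed program

$$X_1=\Big\{x\ \Big|\ \tfrac43\le x_1\le4,\ \ \tfrac14x_3\le x_2\le\tfrac34x_3,\ \ 1\le x_3\le\tfrac98\Big\},\qquad F=\Big(x_1,\ \frac{x_2}{x_3},\ \frac{1-x_2}{x_1-x_3}\Big).$$

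In the coordinates $y_1=x_1$, $y_2=x_2/x_3$ and $x_3$, the set $X_1$ is a box, and

$$F_3=\frac{1-y_2x_3}{y_1-x_3},\qquad \frac{\partial F_3}{\partial x_3}=\frac{1-y_1y_2}{(y_1-x_3)^2}.$$

Also $F_3$ is strictly decreasing in $y_1$ and in $y_2$. Put

$$Y=\{x\in X_1\mid x_3=1,\ x_1x_2\ge1\},\qquad Y'=\{x\in X_1\mid x_3=9/8\}.$$

The sign of the derivative shows that $F(Y\cup Y')-R^3_+=U_1$. These monotonicity properties also show that if $x\in Y$ and $x_1x_2>1$, then $x$ is the only $x'\in X_1$ with $F(x')\ge F(x)$. Such points are dense in $Y$. Consequently

$$\text{every closed }X'\subset X_1\text{ with }F(X')-R^3_+=U_1\text{ contains }Y.\tag{5.2}$$

Now put

$$X'=\{x\in X_1\mid \beta(\sigma)x_1+x_2+12(x_3-1)\ge2\alpha(\sigma)\ \text{ for all }\sigma\in\Sigma\}.$$

By linear programming duality, $X'$ is the projection of a polyhedron constructible in polynomial time. Since $X_1$ is bounded, Cramer's rule bounds the necessary multipliers by a number of polynomial length. Adding these bounds gives a polytope $X$ projecting onto $X'$. Our program is to maximize $F$ on $X$.

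(i) Since $2\alpha<3/2$, we always have $Y'\subset X'$. If $\Sigma$ is good and $x\in Y$, then

$$\beta x_1+x_2\ge2\sqrt{\beta x_1x_2}\ge2\alpha .$$

So $Y\subset X'$ and $U=U_1$. Every dual generating set for $X_1$ is then one for $X$, which gives $d\le d_1$.

If $\beta<\alpha^2$ at some $\sigma$, then the point $(1/\alpha,\alpha,1)\in Y$ violates the inequality belonging to $\sigma$. By (5.2), $U\ne U_1$.

(ii) Represent the members of a primal generating set by points of $X'$. By (5.2) the convex hull of these points contains each point $(1/\alpha_j,\alpha_j,1)$. That point lies on the face of $X'$ given by

$$x_3=1,\qquad \alpha_j^2x_1+x_2=2\alpha_j .$$

So each of these $2^\nu$ faces contains a representing point. The second equation is quadratic in $\alpha_j$, and hence one point lies on at most two of the faces. Thus $s\ge2^{\nu-1}$. □

**Corollary 5.1.** Suppose $\mathrm P\ne\mathrm{NP}$. For programs (1.1) with $q=3$, no algorithm computes

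(i) a primal generating set in time polynomial in $L$ and $s$; or

(ii) a dual generating set in time polynomial in $L$ and $d$; or

(iii) a quantifier-free formula for $U$ in time polynomial in $L$ and the length of the shortest such formula.

Proof. Given a 3-CNF formula, apply Lemma 5.1 (i). Then use Theorem 5.1 in cases (i) and (iii), and Theorem 5.2 in case (ii). If the formula is unsatisfiable, the second parameter of the time bound is at most an absolute constant. The supposed algorithm then stops within a fixed polynomial in $L$.

Run it for that long. If it has not stopped, the formula is satisfiable. If it has stopped, use (C) to compare the set described by its output with $U_0$, respectively $U_1$. This decides satisfiability in polynomial time. □

Appending objectives which are identically zero extends the corollary to every fixed $q\ge3$.

### 6. APPENDIX: CONSTRUCTION OF THE TEST POLYTOPES

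Proof of Lemma 5.1. Take variables $t_0,\dots,t_\nu$ with $t_\nu=1/2$. For $i=1,\dots,\nu$ put

$$a_i=2^{\nu+1-i}\big(t_{i-1}-t_i/2\big),\qquad \bar a_i=2^{\nu+1-i}\big(1-t_{i-1}-t_i/2\big).$$

Let $\Sigma_\nu$ be defined by $a_i,\bar a_i\ge0$ for all $i$. Downward induction gives $t_i\ge2^{i-\nu-1}$ and $1-t_i\ge2^{i-\nu-1}$. Hence $0<t_i<1$ and

$$a_i+\bar a_i=2^{\nu+1-i}(1-t_i)\ge1 .\tag{6.1}$$

Direct expansion shows that

$$t_{i-1}(1-t_{i-1})=4^{\,i-\nu-1}a_i\bar a_i+\frac{t_i}{4}+\frac{t_i(1-t_i)}{4}.$$

Multiply by $4^{1-i}$ and sum over $i$. For the affine function

$$\theta=t_0-\sum_{i=1}^\nu4^{-i}t_i-4^{-\nu-1}$$

this gives $\theta-t_0^2=4^{-\nu}\sum_ia_i\bar a_i$. In particular $0<\theta<1$.

For a rational constant $\eta\in[0,1/24]$ put

$$\alpha=\frac{1+2t_0}{4},\qquad \beta=\frac{1+4t_0+4\theta-4\eta}{16}.$$

Then $1/4<\alpha<3/4$, $0<\beta<1$, and

$$4(\beta-\alpha^2)=4^{-\nu}\sum_{i=1}^\nu a_i\bar a_i-\eta .\tag{6.2}$$

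For (ii) take $\eta=0$. By (6.2) the polytope is good. For $i=\nu,\dots,1$ choose either $t_{i-1}=t_i/2$ or $t_{i-1}=1-t_i/2$, that is, either $a_i=0$ or $\bar a_i=0$. This gives $2^\nu$ distinct points with $\beta=\alpha^2$. Their values of $t_0$ are distinct, because $t_i=2\min(t_{i-1},1-t_{i-1})$ at each of them.

For (i) let the formula have $\nu$ variables and three literals in each clause. Associate $a_i$ with the $i$-th variable and $\bar a_i$ with its negation. For each clause, add to $\Sigma_\nu$ the constraint that the three associated functions have sum at least $1$. The resulting polytope contains the point with all $t_i=1/2$, where every $a_i$ and $\bar a_i$ is at least $1/2$. Take $\eta=4^{-\nu}/6$.

Given a satisfying assignment, choose $\bar a_i=0$ for the true variables and $a_i=0$ for the false ones. By (6.1) the clause constraints hold, and by (6.2) we have $\beta<\alpha^2$.

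Suppose finally that the formula is unsatisfiable, and take any point of the polytope. Declare the $i$-th variable true when $a_i\ge\bar a_i$. Some clause is then false. One of its three functions is at least $1/3$, and this function does not exceed the other member of its pair. By (6.1) that other member is at least $1/2$. Hence $a_i\bar a_i\ge1/6$ for some $i$, and (6.2) gives $\beta\ge\alpha^2$. □
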